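# Mean–Variance Jumps: Exact jump models from two posterior moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow or diffusion model for a Gaussian probability path is determined by the posterior mean. The Euclidean jump models of Generator Matching depend on the whole posterior and are approximated in practice. We determine how much of the posterior a jump model needs. Two numbers per coordinate suffice: we give a closed-form jump process, driven by the posterior mean and variance, that follows the Gaussian path exactly for every data distribution. It can be simulated without discretization error, with at most $1+(d+7)\log(\text{SNR ratio})$ expected moment evaluations. We then prove a converse. The mean alone never suffices, and a jump model that uses finitely many moments and is exact for all data must ignore those beyond the second. On generic data, it makes at least one jump per nat of information generated. It follows that our process has the smallest worst-case number of jumps among these models, including the constant. No such model can be obtained by marginalizing conditional generators.

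## 1 Introduction

Diffusion models (Song et al., 2021) and flow matching (Lipman et al., 2023) reduce generation to one regression problem: predict the clean data point from a noisy one. Generator Matching (GM; Holderrieth et al., 2025) showed that the same probability paths are also generated by *jump processes*, and that adding jumps to a flow can improve samples.

Jumps are harder to parameterize, because the network has to output a measure at every state. For images, Holderrieth et al. represent this measure with bins. For proteins, they insert the prediction of a pretrained flow model into a conditional jump generator, an approximation they call pseudo-marginalization. This suggests a question. *Can a jump model driven by the posterior mean, or by a few posterior moments, be exact?*

We answer this question for Gaussian paths on $\mathbb R^d$ (see Table 1). Our contributions are:

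1. **An exact model:** Let each coordinate jump to its posterior mean at a rate proportional to its posterior variance, and jump a uniform fraction of the way there at a rate proportional to the squared distance. This process has the correct marginals for every data distribution.
2. **A converse:** Under a mild growth condition, an exact jump model that uses finitely many moments uses only the first two. Its jump intensity must contain the trace of the posterior covariance. Thus plugging in the mean is never exact, and our model is minimax optimal.
3. **A limit of marginalization:** A marginal generator in the sense of GM that depends on finitely many moments has no jumps at all.
4. **Sampling:** We give an exact simulation algorithm that needs no assumptions on the data, an error bound for learned moments, and a version for the CondOT path.

| The generator at $x$ may use | Exact jump model for all data? | Worst-case expected jumps per unit of log-SNR |
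|---|---|---|
| The posterior mean | No (Thm. 2) | – |
| The mean and coordinate variances | Yes (Thm. 1) | $d/2$, optimal |
| All moments up to a fixed order $k\ge2$ | Yes, using only two (Thm. 2) | $d/2$, optimal (Cor. 1) |
| Finitely many moments, by marginalization | No (Prop. 1) | – |
| The whole posterior | Yes (Holderrieth et al., 2025) | at most $\sqrt{d/8}$ |

*Table 1: Jump models for the path $\mathcal N(z,t^{-1}I)$ on $\mathbb R^d$.*

## 2 Gaussian Probability Paths

Let $z\sim p_{\rm data}$ on $\mathbb R^d$. A **Gaussian path** is a family $p_t(\cdot|z)=\mathcal N(\alpha_tz,\sigma_t^2I)$ for $t_0\le t\le t_1$. Here $\alpha_t,\sigma_t>0$ are $C^1$, and the signal-to-noise ratio $\beta_t=\alpha_t^2/\sigma_t^2$ satisfies $\dot\beta_t>0$. We write $p_t$ for the marginal density and $\langle p_t,f\rangle=\int fp_t\,dx$. Gaussian integration by parts gives, for $f\in C_c^\infty$,

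$$\partial_t\langle p_t,f\rangle=\Big\langle p_t,\ \frac{\dot\alpha_t}{\alpha_t}\,x\cdot\nabla f-\frac{\sigma_t^2\dot\beta_t}{2\beta_t}\Delta f\Big\rangle .\tag{1}$$

For the posterior of $z$ given $x_t=x$, where $x_t\sim p_t(\cdot|z)$, we write

$$m=\mathbb E[z|x],\qquad C=\operatorname{Cov}(z|x),\qquad v_i=C_{ii},\qquad r=m-x .$$

These are finite for every $p_{\rm data}$, because the likelihood is Gaussian.

Our main example is the **precision path** $\mathcal N(z,t^{-1}I)$, for which $\beta_t=t$. Every Gaussian path takes this form in the variable $x/\alpha_t$ and the time $\beta_t$. On this path, Tweedie's formulas (Efron, 2011) and (1) read

$$\nabla\log p_t=t\,r,\qquad \partial_im_i=t\,v_i,\qquad \partial_t\langle p_t,f\rangle=\frac1{2t}\langle p_t,r\cdot\nabla f\rangle .\tag{2}$$

The last identity says that $r/(2t)$ is the velocity of the probability flow.

## 3 Jump Models and Moment Rules

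A jump process is specified by finite measures $Q_t(dy;x)$. Its generator and intensity are

$$\mathcal L_tf(x)=\int[f(y)-f(x)]\,Q_t(dy;x),\qquad \lambda_t(x)=Q_t(\mathbb R^d;x).$$

It follows the path $p_t$ if it solves the **Kolmogorov Forward Equation (KFE)**, $\partial_t\langle p_t,f\rangle=\langle p_t,\mathcal L_tf\rangle$, subject to the integrability conditions in App. A. Its expected number of jumps is then

$$\operatorname{cost}(p_{\rm data})=\int_{t_0}^{t_1}\langle p_t,\lambda_t\rangle\,dt .$$

**Moment rules.** A *moment rule of order $k$* is a Borel kernel $Q_t(dy;x,\mathbf m)$ with no mass at $y=x$, to be evaluated at the posterior moments

$$\mathbf m=(\mathbb E[z^\gamma|x])_{1\le|\gamma|\le k}.$$

It may be nonlinear or discontinuous in $\mathbf m$, and it may move all coordinates at once. We impose one growth condition: for each $t$ and each bounded set of moment vectors, there is a constant $A$ with

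$$\lambda_t(x,\mathbf m)\le Ae^{A|x|}.\tag{3}$$

Let $D\subseteq\mathbb R^d$ be nonempty, open and convex. A rule is **exact on $D$** if it solves the KFE for every finitely supported $p_{\rm data}$ in $D$.

For example, replacing $z$ by $m$ in the conditional jump solution of Holderrieth et al. (2025, Example 1) gives a moment rule of order one.

## 4 The Mean–Variance Generator

Let $e_1,\dots,e_d$ be the standard basis. We define

$$\mathcal L_tf(x)=\sum_{i=1}^d\Big(\underbrace{\frac{v_i}{2}\big[f(x+r_ie_i)-f(x)\big]}_{\text{full jump}}+\underbrace{\frac{r_i^2}{2}\int_0^1\big[f(x+\theta r_ie_i)-f(x)\big]d\theta}_{\text{partial jump}}\Big).\tag{4}$$

A full jump sets $x_i$ to $m_i$. A partial jump sets it to a uniform point between $x_i$ and $m_i$. The total intensity is

$$\lambda_t(x)=\tfrac12\big(\operatorname{tr}C+|r|^2\big)=\tfrac12\,\mathbb E\big[|z-x|^2\,\big|\,x\big].\tag{5}$$

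**Theorem 1 (Two moments suffice).** *Let $p_{\rm data}$ be any probability distribution on $\mathbb R^d$, and let $p_t$ be its precision path. Start the jump process (4) from $X_{t_0}\sim p_{t_0}$. Then:*

1. ***Marginals:*** *The process does not explode, and $X_t\sim p_t$ for all $t\in[t_0,t_1]$.*
2. ***Cost:*** *The expected number of jumps is exactly $\frac d2\log(t_1/t_0)$.*
3. ***Information:*** *If $\mathbb E|z|^2<\infty$, the expected number of full jumps is the gain in mutual information, $I(z;x_{t_1})-I(z;x_{t_0})$.*

The proof is in App. B.1. It shows that $p_t\mathcal L_tf$ differs by a divergence from the same expression for the probability flow.

**Example 1 – A single data point.** If $p_{\rm data}=\delta_z$, only partial jumps occur. The KFE then reduces to a classical fact: if $W$ has density $w^2e^{-w^2/2}/\sqrt{2\pi}$ and $U$ is an independent uniform variable on $[0,1]$, then $UW$ is standard normal. The partial jumps in (4) are the pseudo-marginalization of this conditional solution. The full jumps correct its error exactly.

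**Example 2 – Gaussian data.** Let $d=t=1$, $p_{\rm data}=\mathcal N(0,\tau^2)$ and $c=\tau^2/(1+\tau^2)$, so that $m=cx$ and $v=c$. The path requires $\partial_t\mathbb E X_t^2=-1$. Partial jumps contribute $(c^2+c-2)/2$ and full jumps contribute $-(c^2+c)/2$. As $\tau\to\infty$, the full jumps account for the entire change.

> **Principle 1:** Plug the posterior mean into the uniform conditional jump, and add a jump to the mean at a rate of half the posterior variance.

## 5 Universal Constraints on Moment Rules

One might hope that another conditional solution would make the variance unnecessary, or that higher moments would reduce the number of jumps. The next result rules out both. A rule of order one is also a rule of order two, so we take $k\ge2$.

**Theorem 2 (Exactly two moments).** *Fix a Gaussian path and a time $t$. Let $Q$ be a moment rule of order $k$ that is exact on $D$, where either $D=\mathbb R^d$ or $k=2$. Outside a Lebesgue-null set of pairs $(x,\mathbf m)$, with $\mathbf m$ ranging over the moment vectors of distributions on $D$, the following hold:*

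1. ***Higher moments are ignored:*** *$Q_t(dy;x,\mathbf m)$ depends on $\mathbf m$ only through $(m,C)$.*
2. ***The variance term is forced:*** *There is a function $\lambda_t^0\ge0$ such that*
$$\lambda_t(x,\mathbf m)=\tfrac12\dot\beta_t\operatorname{tr}C+\lambda^0_t(x,m).\tag{6}$$
3. ***General form on the line:*** *If $D=\mathbb R$, there are a nonnegative kernel $Q^0_t$ and a probability kernel $K_t$ such that*
$$Q_t(dy;x,\mathbf m)=Q_t^0(dy;x,m)+\tfrac12\dot\beta_t\,v\,K_t(dy;x,m).$$

*In particular, no rule of order one is exact on any $D$.*

The proof (App. B.2) adds a light atom to the dataset, continues the KFE analytically in the position of that atom, and takes a high-frequency limit.

The last assertion covers bounded data such as $D=(-1,1)^d$. By linearity of the KFE, a Markov superposition with the exact flow cannot repair a rule of order one. Some richness of the data is needed, however. On $\{\pm1\}^d$ we have $v_i=1-m_i^2$, so (4) requires only the mean.

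Integrating (6) gives a sharp lower bound on the cost.

**Corollary 1 (One jump per nat).** *Let $Q$ be as in Theorem 2. Let $F\subset D$ be a finite set on which no nonzero polynomial of degree at most $k$ vanishes identically. For almost every probability vector $p_{\rm data}$ on $F$,*

$$\operatorname{cost}(p_{\rm data})\ge I(z;x_{t_1})-I(z;x_{t_0}).$$

*If $D=\mathbb R^d$, the supremum of the cost over finite datasets is at least $\frac d2\log(\beta_{t_1}/\beta_{t_0})$. On the precision path, (4) therefore minimizes the worst-case cost among exact moment rules of all orders.*

See App. B.3 for the proof. The restriction to finitely many moments matters. The general conditional solution of Holderrieth et al. (2025, App. G.1) has intensity $[-\partial_t\log p_t(x|z)]_+$. Applied to the precision path on all of $\mathbb R^d$, its marginal generator has mean intensity

$$\frac{\mathbb E[\chi_d^2-d]_+}{2t}\le\frac{\sqrt{d/8}}{t}.$$

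So the whole posterior permits $O(\sqrt d)$ jumps per unit of log-SNR, whereas every finite number of moments requires $d/2$.

The generator (4) is nonlinear in the posterior. In contrast, the marginal generators $\mathbb E[\mathcal L_t^z|x]$ of GM are linear in it. The nonlinearity is necessary.

**Proposition 1 (Marginal generators with finitely many moments do not jump).** *Fix a Gaussian path and a time $t$. For each $z\in\mathbb R^d$, let $\mathcal L_t^z$ solve the conditional KFE, with a velocity, diffusion coefficient and jump intensity that are locally integrable in $x$. Suppose that at each $x$, and for all finite datasets, the marginal velocity, diffusion coefficient and jump measure depend only on the posterior moments of order at most $k$. Then $Q_t(\mathbb R^d\setminus\{x\};x|z)=0$ for almost every $x$ and all $z$.*

A proof is given in App. B.4.

> **Principle 2:** A jump model that uses finitely many moments and is exact for all data is a nonlinear function of the first two.

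## 6 Applications of the Mean–Variance Generator

### 6.1 Sampling without discretization error

Exact simulation of a jump process by thinning needs an upper bound on its future intensity. Here such a bound is available at no extra cost. At fixed $x$, the posterior is proportional to $e^{-t|z-x|^2/2}p_{\rm data}(dz)$, so

$$\partial_t\lambda_t(x)=-\operatorname{Var}\big(\tfrac12|z-x|^2\,\big|\,x\big)\le0.\tag{7}$$

The current intensity thus bounds the intensity until the next jump.

**Algorithm 1 (Exact sampling).** Set $t=t_0$ and $x=X_{t_0}$, and evaluate $(m,v)$ at $(t,x)$. Then repeat:

1. Set $\bar\lambda=\lambda_t(x)$. Draw $E\sim\operatorname{Exp}(1)$ and set $t\leftarrow t+E/\bar\lambda$.
2. If $t>t_1$, return $x$. Otherwise evaluate $(m,v)$ at $(t,x)$.
3. With probability $\lambda_t(x)/\bar\lambda$, make one of the $2d$ moves in (4), chosen in proportion to its rate, and evaluate $(m,v)$ at the new state.

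**Proposition 2 (Exact simulation).** *For any $p_{\rm data}$, if $X_{t_0}\sim p_{t_0}$, then Algorithm 1 returns an exact sample of $p_{t_1}$. The expected number of evaluations of $(m,v)$ is at most $1+(d+7)\log(t_1/t_0)$.*

The proof is in App. B.5. In practice one starts from $\mathcal N(0,t_0^{-1}I)$, whose total variation distance from $p_{t_0}$ is at most $\sqrt{t_0}\,\mathbb E|z|$. The two runs can be coupled to coincide except with that probability.

### 6.2 Learned moments

The quantities $m_i$ and $v_i+r_i^2$ are posterior expectations, so they can be learned by regression with any Bregman divergence. Alternatively, (2) gives $v_i$ as a diagonal Jacobian entry of a pretrained denoiser.

**Proposition 3 (Stability).** *Let $\hat m$ and $\hat v\ge0$ be continuous in $(t,x)$, with $\hat m$ of class $C^1$ in $x$, and put $\varepsilon=\hat m-m$. Run (4) with $(\hat m,\hat v)$ from $\hat X_{t_0}\sim p_{t_0}$. Then*

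$$\operatorname{TV}\big(\operatorname{Law}\hat X_{t_1},p_{t_1}\big)\le\int_{t_0}^{t_1}\Big\langle p_t,\ |\varepsilon|^2+|\varepsilon||r|+\sum_i|\hat v_i-v_i|+\frac1t\sum_i|\partial_i\varepsilon_i|\Big\rangle dt .$$

All errors are measured under the training distribution $p_t$, and no Lipschitz constant appears. See App. B.6.

### 6.3 The CondOT path

Multiplying the process (4) by $\alpha_t$, after a time change, generates any Gaussian path. The result moves along rays between jumps. For the CondOT path $\mathcal N(tz,s^2I)$ with $s=1-t$, there is also a solution that is constant between jumps. For $\xi,a\in\mathbb R$, let

$$g(\xi,a)=\xi+\sqrt2\,s\arctan\frac{ta-\xi}{\sqrt2\,s},$$

and let $T(\xi,a)$ be the unique solution $y$ of $g(y,y)=g(\xi,a)$.

**Proposition 4 (CondOT jumps).** *Let $0<t_0<t_1<1$ and $\mathbb E|z|^2<\infty$. The CondOT path is generated by the pure jump process in which each coordinate $i$ jumps*

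- *to $T(x_i,m_i)$ at rate $s^{-3}\big(tv_i+(tm_i-x_i)^2/(2t)\big)$;*
- *to $T(x_i,x_i+\theta r_i)$ at rate $s^{-3}\,t\,r_i^2/2$, where $\theta$ has density $2(1-\theta)$ on $[0,1]$.*

The proof is in App. B.7. This is the path of the GM image model, with the bins replaced by two outputs per coordinate.

## 7 Related Work

**Jump models on $\mathbb R^d$.** The closest work is Holderrieth et al. (2025), which supplies the setting, exact jump solutions based on the whole posterior, and pseudo-marginalization. Their use of pseudo-marginalization is on $SO(3)$, while our results concern its Euclidean counterpart. Pfohl et al. (2025) avoid bins by fitting a scaled Gaussian to the marginal jump measure, which is again an approximation. To our knowledge, (4) is the first jump generator that is exact for all data and depends on finitely many posterior moments.

**Denoiser-driven jumps for other paths.** For ordinal and count data, denoisers can determine jump rates (Shenfeld et al., 2026; Pellerin et al., 2026). Theorem 2 shows that the denoiser at the current state cannot do so for Gaussian paths.

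**High-accuracy diffusion sampling.** Learned posterior variances have been used to improve Gaussian reverse steps (Bao et al., 2022). Chen et al. (2026a) obtain polylogarithmic dependence on the accuracy by rejection sampling. Chen et al. (2026b) reach $\tilde O(\sqrt d)$ score queries, matching the lower bound of Xun and Price (2026). These two samplers need only scores, and the second scales better with $d$ than Algorithm 1. They are approximate and are not moment rules, so Corollary 1 does not apply to them.

**Mathematical tools.** The identity in Example 1 is the Gaussian case of Khintchine's representation of unimodal laws, and of the zero-bias transformation (Goldstein and Reinert, 1997). Thinning is due to Lewis and Shedler (1979) and Ogata (1981). The second-variation step in App. B.2 adapts the plane-wave argument that null Lagrangians are affine in rank-one directions (Ball et al., 1981). The truncation at order two resembles the theorem of Pawula (1967), which concerns the differential order of a generator rather than its dependence on a posterior.

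## 8 Discussion

We showed that, for Gaussian paths, an exact jump model needs one more posterior moment than a flow and cannot use finitely many further ones. The variance enters the intensity with a forced coefficient, and its contribution to the number of jumps is the information gained about the data. The mean–variance generator attains the resulting worst-case bound and lies outside the class of marginal generators.

Our results are theoretical, and we have not measured sample quality with trained networks. Algorithm 1 updates one coordinate at a time, so large models would need parallel Euler steps, which reintroduce a discretization error. For $k>2$, Theorem 2 uses unbounded data, as does Proposition 1. The role of higher moments on bounded domains remains open, as does an analogue of (4) on manifolds.

## A Jump Processes and Their Marginals

Let $Q_t$ be a Borel jump kernel such that $t\mapsto\lambda_t(x)$ is integrable for every $x$. Construct the process $X$ jump by jump, and send it to a cemetery state if its jump times accumulate.

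**Lemma 1.** *Let $p_t$ be probability densities that are $C^1$ in $t$ at each $x$, with $\iint(|\partial_tp_t|+\lambda_tp_t)\,dx\,dt<\infty$. Put*

$$R_t(f)=\int f\,\partial_tp_t\,dx-\langle p_t,\mathcal L_tf\rangle,\qquad \delta_t=\sup\{|R_t(f)|:f\in C_c^\infty,\ |f|\le\tfrac12\}.$$

*If $X_{t_0}\sim p_{t_0}$, then $|\mathbb P(X_s\in B)-p_s(B)|\le\int_{t_0}^s\delta_t\,dt$ for every Borel set $B\subseteq\mathbb R^d$. In particular, if the KFE holds, then $X$ does not explode and $X_s\sim p_s$.*

*Proof.* For almost every $t$, $R_t$ is a finite signed measure of total mass zero. Hence $|R_t(f)|\le\delta_t$ for every Borel function $f$ with values in $[0,1]$.

Let $u_t(x)=\mathbb P(X_s\in B\,|\,X_t=x)$. Conditioning on the first jump gives

$$u_t(x)=e^{-\int_t^s\lambda_\tau(x)d\tau}\mathbf 1_B(x)+\int_t^se^{-\int_t^w\lambda_\tau(x)d\tau}\int u_w(y)\,Q_w(dy;x)\,dw .$$

So $u_t(x)$ is absolutely continuous in $t$, and $\partial_tu_t=-\mathcal L_tu_t$. The integrability assumption justifies Fubini's theorem in

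$$p_s(B)-\mathbb P(X_s\in B)=\int\!\!\int_{t_0}^s\partial_t(p_tu_t)\,dt\,dx=\int_{t_0}^sR_t(u_t)\,dt .$$

This proves the bound. Non-explosion follows by taking $B=\mathbb R^d$. ∎

## B Proofs

We use the I-MMSE identity of Guo et al. (2005): if $\mathbb E|z|^2<\infty$, then along any Gaussian path

$$\frac{d}{dt}I(z;x_t)=\tfrac12\dot\beta_t\,\langle p_t,\operatorname{tr}C\rangle.\tag{8}$$

We write $x^{i\leftarrow a}$ for $x$ with its $i$-th coordinate replaced by $a$. The constant $A$ may change from line to line.

### B.1 Proof of Theorem 1

For $f\in C_c^\infty$, define the oriented integral

$$V_i(x)=\int_{x_i}^{m_i(x)}\big[f(x^{i\leftarrow a})-f(x)\big]\,da=r_i\int_0^1\big[f(x+\theta r_ie_i)-f(x)\big]d\theta .$$

The integrand vanishes at $a=x_i$, and $f(x^{i\leftarrow a})$ does not depend on $x_i$. Therefore

$$\partial_iV_i=\partial_im_i\,\big[f(x+r_ie_i)-f(x)\big]-r_i\,\partial_if.\tag{9}$$

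Combining this with (2) and summing over $i$ gives

$$\frac{\nabla\cdot(p_tV)}{p_t}=\sum_i(t\,r_iV_i+\partial_iV_i)=2t\,\mathcal L_tf-r\cdot\nabla f.\tag{10}$$

We have $|V_i|\le2\|f\|_\infty|r_i|$ and $\langle p_t,v_i+r_i^2\rangle=\mathbb E(z_i-x_i)^2=1/t$. Hence $p_tV_i$ and $\partial_i(p_tV_i)$ are integrable, and the latter integrates to zero. Thus (10) yields

$$\langle p_t,\mathcal L_tf\rangle=\frac1{2t}\langle p_t,r\cdot\nabla f\rangle,$$

which is the KFE by (2).

The intensity (5) is continuous in $t$. It satisfies $\langle p_t,\lambda_t\rangle=d/(2t)$, and differentiating the Gaussian density gives $\partial_tp_t=(d/(2t)-\lambda_t)p_t$. Lemma 1 therefore applies and proves part 1.

The expected number of moves of each type is the time integral of its mean rate. This gives $\frac d2\log(t_1/t_0)$ in total and $\frac12\int\langle p_t,\operatorname{tr}C\rangle dt$ for full jumps. Almost surely every move changes the state. Indeed, $r_i=t^{-1}\partial_i\log p_t$ is real analytic and not identically zero, so its zero set is null. Parts 2 and 3 follow, using (8). ∎

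### B.2 Proof of Theorem 2

**Step 0: Normalization.** At the fixed time $t$, replace $x$ by $x/\sigma_t$ and $z$ by $\alpha_tz/\sigma_t$, and divide all rates by $\dot\beta_t/\beta_t$. The likelihood becomes $\varphi(x-z)$, where $\varphi$ is the standard Gaussian density. Claim (6) becomes $\lambda=\frac12\operatorname{tr}C+\lambda^0$.

Let $a(z)=(z^\gamma)_{|\gamma|\le k}\in\mathbb R^n$. Let $\Omega_k$ be the interior of the convex cone generated by $a(D)$, and define $\Omega_j$ in the same way for $j<k$. Dropping the entries of order above $j$ maps $\Omega_k$ onto $\Omega_j$, with convex fibers. For a finitely supported positive measure $\mu$ on $D$, put

$$J^\mu(x)=\int\varphi(x-z)\,a(z)\,\mu(dz).$$

The posterior moments are the ratios $J^\mu_\gamma/J^\mu_0$. Define the kernel $M(dy;x,J)=J_0\,Q(dy;x,J/J_0)$, and let

$$\Lambda=\int M(dy),\qquad G_f=\int f(y)\,M(dy),\qquad M_f=G_f-f(x)\Lambda .$$

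By (1) and homogeneity, exactness means that for a fixed constant $\kappa$ and all such $\mu$,

$$\int M_f(x,J^\mu(x))\,dx=\int T_f\,d\mu,\qquad T_f(z)=\int\varphi(x-z)\big(\kappa\,x\cdot\nabla f-\tfrac12\Delta f\big)dx.\tag{11}$$

By (3), we have $\Lambda(x,J^\mu(x))\le Ae^{A|x|}\varphi(x)$, uniformly over measures $\mu$ of bounded mass on a fixed finite set. Cutoffs and dominated convergence therefore extend (11) to all smooth complex $f$ that are bounded together with their first two derivatives.

**Step 1: Charts.** Choose $z_1,\dots,z_n\in D$ such that the vectors $a(z_l)$ form a basis. For a finitely supported positive measure $\nu$ on $D$ and $\theta\in(0,\infty)^n$, put

$$J(x,\theta)=J^\nu(x)+\sum_l\theta_l\,\varphi(x-z_l)\,a(z_l).$$

This equals $J^\mu(x)$ for $\mu=\nu+\sum_l\theta_l\delta_{z_l}$. The map $(x,\theta)\mapsto(x,J(x,\theta))$ is a diffeomorphism onto an open subset of $\mathbb R^d\times\Omega_k$.

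These charts cover $\mathbb R^d\times\Omega_k$. Indeed, given $(x,J)$, the vector $J-\epsilon\sum_la(z_l)$ lies in the cone for small $\epsilon>0$, so it equals $J^\nu(x)$ for some $\nu$. We fix a countable subcover.

Write $\partial_\gamma=\partial/\partial J_\gamma$ at fixed $x$. In a chart, $\varphi(x)\partial_\gamma$ is a linear combination of the $\partial/\partial\theta_l$. Its coefficients do not depend on $\theta$ and are bounded by $Ae^{A|x|}$.

**Step 2: Two variations.** Fix a chart, a function $\rho\in C_c^\infty((0,\infty)^n)$, and points $z,z'\in D$. Apply (11) to

$$\nu+\sum_l\theta_l\delta_{z_l}+\epsilon\delta_z+\epsilon'\delta_{z'},\qquad\epsilon,\epsilon'\in[0,1],$$

and integrate against $\rho(\theta)\,d\theta$. The right side is affine in $(\epsilon,\epsilon')$.

On the left, the two new atoms translate $J$ by $\epsilon\varphi(x-z)a(z)+\epsilon'\varphi(x-z')a(z')$. At fixed $x$, this is a translation of $\theta$ by $\epsilon b+\epsilon'b'$ with $|b|,|b'|\le Ae^{A|x|}$. Changing variables moves the translation onto $\rho$. On the support of the translated $\rho$ we still have $|M_f|\le Ae^{A|x|}\varphi(x)$. We may therefore differentiate under the integral at $\epsilon=\epsilon'=0$, and obtain

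$$-\sum_\gamma z^\gamma\iint\varphi(x-z)\,(\partial_\gamma\rho)\,M_f\,d\theta\,dx=T_f(z)\int\rho\,d\theta,\tag{12}$$

$$\sum_{\gamma,\gamma'}z^\gamma z'^{\gamma'}\iint\varphi(x-z)\varphi(x-z')\,(\partial_\gamma\partial_{\gamma'}\rho)\,M_f\,d\theta\,dx=0.\tag{13}$$

Here $M_f$ is evaluated at $(x,J(x,\theta))$ and does not depend on $z$ or $z'$. Since $\varphi(x-z)=\varphi(x)e^{x\cdot z-z\cdot z/2}$, the same bounds show that both sides of each identity are entire in $z$ and $z'$. They agree on the real open set $D$, so (12) and (13) hold for all $z,z'\in\mathbb C^d$.

For $2\le j\le k$, let $(H_j)$ be the following statement: *$\Lambda$ and all $G_f$, $f\in C_c^\infty$, agree almost everywhere with functions of $x$ and $(J_\gamma)_{|\gamma|\le j}$.* The statement $(H_k)$ is trivial.

Assume $(H_j)$. It extends to bounded smooth $f$ by cutoffs. All terms of (12) and (13) with $|\gamma|>j$ or $|\gamma'|>j$ then vanish. For a unit vector $w$, put $D_w=\sum_{|\gamma|=j}w^\gamma\partial_\gamma$.

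**Step 3: The total rate.** Fix $\eta\in\mathbb R^d$. In (12), take $z=i(Rw+\eta)$ and $f(x)=e^{-iRw\cdot x}$. Then

$$M_f=e^{-iRw\cdot x}(\widehat M_R-\Lambda),\qquad \widehat M_R=\int e^{-iRw\cdot(y-x)}M(dy),\qquad|\widehat M_R|\le\Lambda .$$

Also $\kappa x\cdot\nabla f-\frac12\Delta f=(R^2/2-i\kappa Rw\cdot x)f$. Cancel the factor $e^{|Rw+\eta|^2/2}$ and divide by $(iR)^j$. As $R\to\infty$, this gives

$$\iint e^{i\eta\cdot x}\varphi(x)\Big[(D_w\rho)(\Lambda-\widehat M_R)+\tfrac12\mathbf 1_{j=2}\,\rho\Big]d\theta\,dx=O(1/R).\tag{14}$$

The average of $\widehat M_R$ over $R\in[R_0,2R_0]$ tends to $M(\{y:w\cdot(y-x)=0\})$ as $R_0\to\infty$. The measure $M$ has no mass at $x$. By Fubini's theorem, for almost every $w$ this limit is zero for almost every $(x,J)$. Call such $w$ *good*.

For good $w$, we average (14) and apply dominated convergence. This shows that the Fourier transform of the integrable function

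$$x\mapsto\varphi(x)\int\big[\Lambda\,D_w\rho+\tfrac12\mathbf 1_{j=2}\,\rho\big]d\theta$$

vanishes. Now use a countable dense family of functions $\rho$ and the countable cover by charts. For almost every $x$, in the sense of distributions in $J$,

$$D_w\Lambda=\tfrac12\mathbf 1_{j=2}.\tag{15}$$

A nonzero homogeneous polynomial cannot vanish at all good $w$. Hence finitely many operators $D_w$ with $w$ good span $\{\partial_\gamma:|\gamma|=j\}$.

**Step 4: Affine dependence.** In (13), fix $f\in C_c^\infty$ and take $z=i(Rw+\eta)$ and $z'=-iRw$. After canceling the Gaussian factors in $z$ and $z'$, the left side is a polynomial in $R$. Its coefficient of $R^{2j}$ gives

$$\iint e^{i\eta\cdot x}\varphi(x)^2\,(D_w^2\rho)\,M_f\,d\theta\,dx=0 .$$

As in Step 3, it follows that $D_w^2M_f=0$. Together with (15), this yields

$$D_w^2G_f=0\qquad\text{for good }w.\tag{16}$$

**Step 5: Descent.** Let $j\ge3$, so that $D=\mathbb R^d$. The operator $D_w$ differentiates along the vector $c_w$ whose entries are $w^\gamma$ for $|\gamma|=j$ and zero for $|\gamma|<j$. We have

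$$c_w=\lim_{R\to\infty}R^{-j}\big((Rw)^\gamma\big)_{|\gamma|\le j}\in\overline{\Omega_j}.$$

Thus $\Omega_j$ contains the half-line $J+[0,\infty)c_w$ for each $J\in\Omega_j$.

Let $w$ be good. On almost every such half-line, up to null sets, $\Lambda$ is constant by (15) and $G_f$ is affine by (16). Since $|G_f|\le\|f\|_\infty\Lambda$, the function $G_f$ is bounded there and hence constant.

It follows that $\partial_\gamma G_f=\partial_\gamma\Lambda=0$ for all $|\gamma|=j$. The fibers over $\Omega_{j-1}$ are convex, so $(H_{j-1})$ holds. By induction we obtain $(H_2)$.

**Step 6: Conclusion.** Countably many test functions determine a finite measure. So $(H_2)$ says that $M$ depends, almost everywhere, only on $x$ and the entries of $J$ of order at most two. Fixing a value of $J_0$ outside a null set proves part 1.

For $j=2$, the function $S(J)=\sum_iJ_{2e_i}$ satisfies $D_wS=|w|^2=1$. By (15), $\Lambda-S/2$ is independent of the second-order entries. Since $S/J_0=\operatorname{tr}C+|m|^2$, we obtain $\lambda=\frac12\operatorname{tr}C+\lambda^0(x,m)$ almost everywhere. For each $m\in D$, all sufficiently small positive definite matrices $C$ are attainable. Letting $C\to0$ outside the null set gives $\lambda^0\ge0$, which proves part 2. An intensity that is independent of $C$ cannot have this form, so no rule of order one is exact.

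If $D=\mathbb R$, then (16) with $j=2$ says that $Q$ is affine in $v\in(0,\infty)$. Thus $Q=Q^0+\frac12vK$ for finite signed measures $Q^0$ and $K$ depending on $(x,m)$. Letting $v\to0$ and $v\to\infty$ shows that both are nonnegative. By part 2, $K$ has mass one. ∎

### B.3 Proof of Corollary 1

By Theorem 2, the Borel set of triples $(t,x,J)$ at which $\lambda_t<\frac12\dot\beta_t\operatorname{tr}C$ is null. For fixed $(t,x)$, the map from unnormalized weights on $F$ to $J$ is linear. By the assumption on $F$ it is surjective, so preimages of null sets are null.

By Fubini's theorem, almost every weight vector satisfies $\lambda_t\ge\frac12\dot\beta_t\operatorname{tr}C$ for almost every $(t,x)$. This property is invariant under scaling of the weights, so it also holds almost everywhere on the simplex. Integrating and using (8) proves the first claim.

For $D=\mathbb R^d$, choose datasets with this property that converge weakly to $\mathcal N(0,\tau^2I)$. The functions $z\mapsto z^\gamma p_t(x|z)$ are bounded and continuous, so $p_t\operatorname{tr}C$ converges pointwise. The limiting posterior covariance is $(\beta_t+\tau^{-2})^{-1}I$. Fatou's lemma gives

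$$\sup\operatorname{cost}\ \ge\ \frac d2\log\frac{\beta_{t_1}+\tau^{-2}}{\beta_{t_0}+\tau^{-2}} .$$

Now let $\tau\to\infty$. The rule (4) satisfies (3), and by Theorem 1 it attains this bound on the precision path. ∎

### B.4 Proof of Proposition 1

We use the normalization of App. B.2 with $D=\mathbb R^d$. Write $a(z)=\sum_l\ell_l(z)a(z_l)$, where the $\ell_l$ are polynomials of degree at most $k$.

The signed measure $\delta_z-\sum_l\ell_l(z)\delta_{z_l}$ annihilates all polynomials of degree at most $k$. If it is nonzero, its positive and negative parts normalize to two probability measures with the same moments up to order $k$. Each is the posterior at $x$ of a finite dataset. The hypothesis therefore gives

$$Q(\cdot;x|z)=\sum_l\ell_l(z)\,Q(\cdot;x|z_l),$$

and likewise for the velocity and the diffusion coefficient. So all three are polynomial in $z$, with locally integrable coefficients.

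Let $B$ and $B'$ be disjoint closed balls, and let $B''$ be a closed ball inside the interior of $B'$. Choose a smooth $f\ge0$ supported in $B'$ with $f=1$ on $B''$. In the conditional KFE, every term except the inflow

$$\iint\varphi(x-z)f(y)\,Q(dy;x|z)\,dx$$

is an integral over $x\in B'$. Keeping only the inflow from $B$, we see that the nonnegative polynomial $P(z)=\int_BQ(B'';x|z)\,dx$ satisfies

$$P(z)\,\inf_{x\in B}\varphi(x-z)\le A(1+|z|)^k\sup_{x\in B'}\varphi(x-z).$$

The vectors $w$ with $\min_Bw\cdot x>\max_{B'}w\cdot x$ form a nonempty open cone. For each of them, the inequality forces $P(Rw)\to0$ as $R\to\infty$. A polynomial in $R$ that tends to zero is zero. Hence $P$ vanishes on an open cone, and so $P\equiv0$.

Countably many products $B\times B''$ cover $\{(x,y):x\ne y\}$. Thus $Q(\cdot;x|z_l)$ has no mass outside $\{x\}$ for almost every $x$ and all $l$. The interpolation formula extends this to all $z$. ∎

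### B.5 Proof of Proposition 2

By (7), Algorithm 1 is a thinning construction of the process (4). Its output has law $p_{t_1}$ by Theorem 1. It uses one initial evaluation, two per jump and one per rejection. The jumps contribute $d\log(t_1/t_0)$ evaluations in expectation, so it remains to bound the rejections.

Consider a candidate at time $t'$ in state $x$, where the previous evaluation was at time $t$. It is rejected with probability

$$1-\frac{\lambda_{t'}(x)}{\lambda_t(x)}\le\log\frac{\lambda_t(x)}{\lambda_{t'}(x)}=\int_t^{t'}-\partial_s\log\lambda_s(x)\,ds .$$

These time intervals are disjoint, the integrand is nonnegative, and $X_s\sim p_s$. Hence the expected number of rejections is at most $\int_{t_0}^{t_1}\langle p_t,-\partial_t\log\lambda_t\rangle\,dt$.

Fix $t$, and let $G=t|z-x_t|^2/2$ and $\bar G=\mathbb E[G|x_t]$. The variable $G$ has the Gamma distribution with shape $b=d/2$ and scale one. By (7),

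$$t\,\langle p_t,-\partial_t\log\lambda_t\rangle=\mathbb E\,\frac{\operatorname{Var}(G|x_t)}{\bar G}=\mathbb E\,\frac{\mathbb E[G^2|x_t]}{\bar G}-b .$$

For $0<\theta<1$, Jensen's inequality under the posterior reweighted by $G/\bar G$ gives

$$\frac{\mathbb E[G^2|x_t]}{\bar G}\le\frac1\theta\Big(\log\mathbb E[Ge^{\theta G}|x_t]-\log\bar G\Big).$$

Take expectations and apply Jensen's inequality to each term. We use

$$\mathbb E[Ge^{\theta G}]=b(1-\theta)^{-b-1},\qquad \mathbb E\log\bar G\ge\mathbb E\log G\ge\log b-1/b,$$

where the last inequality is the standard lower bound on the digamma function. Together with $-\log(1-\theta)\le\theta/(1-\theta)$, this yields

$$\mathbb E\,\frac{\mathbb E[G^2|x_t]}{\bar G}\le\frac{b+1}{1-\theta}+\frac1{b\theta}.$$

For $\theta=1/(b+2)$, the right side equals $b+3+2/b\le b+7$. The expected number of rejections is therefore at most $7\log(t_1/t_0)$. ∎

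### B.6 Proof of Proposition 3

We may assume that the right side is finite. Then the learned intensity is integrable against $p_t(x)\,dx\,dt$, so Lemma 1 applies. Fix a time at which the integrand is finite, and let $f\in C_c^\infty$ with $|f|\le\frac12$.

Define $\hat V_i$ as in App. B.1 with $\hat m$ in place of $m$. Put $\hat r=r+\varepsilon$ and $F_i=f(x+\hat r_ie_i)-f(x)$. The learned generator satisfies $2\hat{\mathcal L}_tf=\sum_i(\hat r_i\hat V_i+\hat v_iF_i)$.

Identity (9) holds for $\hat m$, and both $p_t\hat V_i$ and $\partial_i(p_t\hat V_i)$ are integrable. Hence

$$\big\langle p_t,\ t\,r_i\hat V_i+(t\,v_i+\partial_i\varepsilon_i)F_i-\hat r_i\,\partial_if\big\rangle=0 .$$

Divide by $t$, sum over $i$, and subtract the result from $2\langle p_t,\hat{\mathcal L}_tf\rangle$. Using (2) and integrating the term $\varepsilon_i\partial_if$ by parts gives

$$2\big(\langle p_t,\hat{\mathcal L}_tf\rangle-\partial_t\langle p_t,f\rangle\big)=\sum_i\Big\langle p_t,\ \varepsilon_i\hat V_i+\Big(\hat v_i-v_i-\frac{\partial_i\varepsilon_i}{t}\Big)F_i-f\Big(\frac{\partial_i\varepsilon_i}{t}+r_i\varepsilon_i\Big)\Big\rangle .$$

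Since $|F_i|\le1$ and $|\hat V_i|\le|r_i|+|\varepsilon_i|$, the quantity $\delta_t$ of Lemma 1 is at most the stated integrand. ∎

### B.7 Proof of Proposition 4

On the CondOT path,

$$\partial_i\log p_t=\frac{tm_i-x_i}{s^2},\qquad\partial_im_i=\frac{t\,v_i}{s^2},\qquad\partial_t\langle p_t,f\rangle=\frac1s\langle p_t,r\cdot\nabla f\rangle .$$

The function $g(y,y)=y-\sqrt2\,s\arctan(y/\sqrt2)$ has derivative at least $1-s=t>0$. So $T$ is well defined and smooth, and $T(\xi,\xi)=\xi$. Implicit differentiation gives $\partial_\xi T=R\,\partial_aT$, where

$$R(\xi,a)=\frac{\partial_\xi g}{\partial_ag}=\frac{(ta-\xi)^2}{2ts^2},\qquad\partial_aR=\frac{ta-\xi}{s^2}.$$

Put $F_i(x,a)=f(x^{i\leftarrow T(x_i,a)})-f(x)$ and $V_i=\int_{x_i}^{m_i}F_i(x,a)\,da$. Then $F_i(x,x_i)=0$ and $\partial_{x_i}F_i=R\,\partial_aF_i-\partial_if$. Differentiating $V_i$ and integrating by parts in $a$ yields

$$\frac{\partial_i(p_tV_i)}{p_t}=\Big(\frac{t\,v_i}{s^2}+R(x_i,m_i)\Big)F_i(x,m_i)+\frac t{s^2}\int_{x_i}^{m_i}(m_i-a)F_i(x,a)\,da-r_i\,\partial_if .$$

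After substituting $a=x_i+\theta r_i$, the first two terms equal $s$ times the stated generator for coordinate $i$.

For integrability, note that

$$\langle p_t,\,t^2v_i+(tm_i-x_i)^2\rangle=s^2,\qquad\langle p_t,r_i^2\rangle\le s^2(1+\mathbb Ez_i^2).$$

So $p_tV_i$ and $\partial_i(p_tV_i)$ are integrable, and the KFE follows as in App. B.1. The same bounds show that the mean intensity is bounded on $[t_0,t_1]$. The integral $\int|\partial_tp_t|\,dx$ is also bounded there, because $\mathbb E|z|<\infty$. Lemma 1 completes the proof. ∎
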